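\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\X}{\mathcal X}
\allowdisplaybreaks

\begin{document}

\title{\bf Optimizing chemoradiotherapy with a radio-sensitizer is NP-hard for a single metastatic site}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Badri, Salari, Watanabe and Leder proposed to schedule chemoradiotherapy so as to minimize the expected number of metastatic cells. For one metastatic site and a drug that does not interact with radiation, they found the optimal drug schedule in closed form. For a radio-sensitizer they used dynamic programming (DP) on a grid of doses. We prove that with a radio-sensitizer their problem is NP-hard, even with continuous doses, one site and one organ at risk. This construction uses a very small daily drug limit and a nearly tight tumor-control constraint. With two sites, neither feature is needed. The tumor, drug and organ parameters and the daily dose limits can then be fixed arbitrarily, provided that the sensitization coefficient is positive and the $[\alpha/\beta]$ ratio of the sensitized tumor exceeds the effective ratio of the organ. Under the same condition, a single patient with two sites can have exponentially many different optimal drug schedules as the organ tolerance varies. The hardness concerns high accuracy. For static radio-sensitivity parameters, we compute a feasible regimen within a factor $1+\varepsilon$ of optimal in time polynomial in the input size, the largest one-day log cell-kill and $1/\varepsilon$. Unless $\mathrm P=\mathrm{NP}$, the term $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$. The main tool is a proof that subset sum remains NP-hard when the weights are the consecutive powers of one algebraic number.
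\end{abstract}

\section{Introduction}

A primary tumor continues to seed metastases while it is being treated. Radiation acts on the source of these colonies, whereas a systemic drug also acts on the colonies that have already formed. It can therefore be useful to irradiate early and to give the drug late. If the drug also sensitizes the tumor to radiation, there is a competing reason to give both on the same days. The design of a chemoradiotherapy (CRT) regimen has to balance these incentives.

Fractionation problems based on the linear-quadratic (LQ) model are nonconvex, but many of them have turned out to be easy. With one organ at risk (OAR), a comparison of two $[\alpha/\beta]$ ratios identifies the optimal schedule \cite{mizuta}. With several OARs, the standard formulation reduces to a linear program in two variables \cite{saberian}. Explicit solutions are also available under bounds on the fraction size \cite{fernandez}. For CRT with the objective of tumor control, Salari et al.\ \cite{salari} obtained closed forms for a purely additive drug and for a pure radio-sensitizer. Dynamic programming (DP) has been used for drugs with both effects \cite{salari}, for accelerated repopulation \cite{bortfeld}, and for the minimization of metastatic risk \cite{risk}.

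Badri, Salari, Watanabe and Leder \cite{source} formulated the problem of minimizing the expected metastatic population at $n$ sites under CRT. Suppose that there is no radio-sensitization, and that the drug sensitivities of all sites lie on the same side of a certain threshold, as is automatic for $n=1$. Their Theorem~1 then states that the drug should be given in one block at the maximum rate, at either the start or the end of treatment. For radio-sensitizers they discretize the doses and use a DP with four state variables. They point out that nonconvex quadratically constrained programs are difficult in general. In view of the results above, this leaves open whether their particular problem has a closed form, or a convex reformulation that can be solved efficiently. We are not aware of an earlier hardness result for it.

In this work we rule out such an improvement, unless $\mathrm P=\mathrm{NP}$. First, the problem is NP-hard with one site and one OAR, when the daily drug limit and the required tumor control are part of the input (Theorem~\ref{thm-one}). Second, with two sites it is NP-hard without the tumor-control constraint, for any fixed tumor and drug parameters and daily limits such that sensitization is present and fractionation benefits the sensitized tumor (Theorem~\ref{thm-two}). Third, in the latter setting and without any complexity assumption, the optimal drug schedule of one patient can take exponentially many values as the OAR tolerance changes (Theorem~\ref{thm-many}). Finally, a DP with three state variables is a fully polynomial approximation scheme when the one-day log cell-kill is bounded (Theorem~\ref{thm-dp}), as it is in all our hard instances.

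The obstacle to a hardness proof is that the model has almost no data. All days have the same sensitivities and dose limits, and a one-site instance consists of a bounded number of scalars. We show that such an instance can ask whether the drug days can be chosen so that their weights add up to a target. Expressing a subset-sum condition by a concave function minus a linear one is a familiar device; see, e.g., \cite{ahmed}. Here, however, the weights are forced to form a geometric progression. Sums of this kind with a rational ratio are studied in \cite{boker}, and powers of a fixed algebraic number are used in \cite{konig} to encode subset-sum instances whose items can be chosen freely. We have no freedom in the items, so we encode an entire graph in the minimal polynomial of the ratio.

Section~\ref{sec-model} recalls the model. Section~\ref{sec-results} states the lower bounds and the approximation result. Section~\ref{sec-cervix} checks our hypotheses for the cervical cancer parameters of \cite{source}, and Section~\ref{sec-conclusion} discusses limitations. The proofs are in the appendices.

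\section{Model of treatment and metastatic burden}\label{sec-model}

We use the model of \cite{source} with static radio-sensitivity parameters.

\subsection{Modeling the metastatic population}

A regimen gives a radiation dose $d_t$ and a drug dose $c_t$ on day $t=1,\dots,N$. The log cell-kill in the primary tumor on one day is
\[
k(d,c)=\alpha d+\beta d^2+\theta c+\psi dc ,
\]
where $\alpha,\theta>0$ and $\beta,\psi\ge0$. The drug is a radio-sensitizer if $\psi>0$. Let $K_t=\sum_{j=1}^t k(d_j,c_j)$ and $S_t=\sum_{j=1}^tc_j$, with empty sums equal to zero. After an integer kick-off time $0\le T_k<N$, the tumor regrows at rate $r=\ln2/\tau_d>0$. It sheds cells at a rate proportional to the power $\xi\in(0,1]$ of its size. Site $i=1,\dots,n$ has colonization probability $p_i$, growth rate $\mu_i>0$ and drug sensitivity $\omega_i>0$. Up to a constant factor, the objective $f+g$ of \cite{source} at the evaluation time $T\ge N+2$ is
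\begin{equation}\label{eq-J}
J=\sum_{i=1}^np_i\left[\sum_{t=0}^{N+1}e^{-\xi K_{t-1}+\xi r(t-T_k)^++\mu_i(T-t)-\omega_i(S_N-S_{t-1})}
+\int_{N+1}^Te^{-\xi K_N+\xi r(t-T_k)+\mu_i(T-t)}\,dt\right].
\end{equation}

\subsection{Modeling toxicity and tumor control}

Let OAR $j$ have sparing factor $\gamma_j$ and effective ratio $\rho_j=[\alpha/\beta]_j/\gamma_j$. After rescaling, the constraints on biologically equivalent dose (BED) and on the doses are
\begin{gather}
\sum_{t=1}^N(\rho_jd_t+d_t^2)\le B_j\quad\text{for each OAR }j,\label{eq-oar}\\
\sum_{t=1}^N(\alpha d_t+\beta d_t^2)\ge B_0,\label{eq-tumor}\\
S_N\le C_{\max},\qquad 0\le d_t\le d_{\max},\qquad 0\le c_t\le c_{\max}.\label{eq-box}
\end{gather}
Here $B_0=\varrho\,\alpha\,\mathrm{BED}_{\rm std}$, where $\varrho\in[0,1]$ is the required fraction of the tumor BED of the standard regimen. With one OAR we write $\rho=\rho_1$.

Let $J^*$ be the minimum of \eqref{eq-J} subject to \eqref{eq-oar}--\eqref{eq-box}. The doses are real variables. In statements about running time, the data are rational numbers written in binary, except that $N$ is written in unary.

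\section{Complexity of the optimization problem}\label{sec-results}

The objective is strictly decreasing in each $c_t$. If $C_{\max}\le Nc_{\max}$, every optimal regimen therefore has $S_N=C_{\max}$ (Lemma~1 of \cite{source}). In the lower-bound constructions we consider only such regimens. For them, shifting the time index by one in \eqref{eq-J} gives
\begin{equation}\label{eq-form}
J=J_c+\sum_{i=1}^nq_i\left[\sum_{t=1}^Nh_tg_i^t\,e^{-\xi K_t+\omega_iS_t}+I_i\,e^{-\xi K_N+\omega_iS_N}\right],
\end{equation}
where
\[
g_i=e^{\xi r-\mu_i},\qquad q_i=p_ig_ie^{\mu_iT-\omega_iC_{\max}-\xi rT_k},\qquad h_t=e^{\xi r(T_k-1-t)^+},\qquad I_i=\int_N^{T-1}g_i^t\,dt .
\]
The term $J_c$ collects the summands $t=0,1$ of \eqref{eq-J} and does not depend on the regimen. It is at most $2e^{\xi rT_k}\sum_iq_i$ if all $g_i\ge1$.

Put $n_0=(T_k-2)^+$. Then $h_t\ge e^{\xi r}$ for $1\le t\le n_0$, and $h_t=1$ for $t>n_0$. For positive $z\ne1$, define the \emph{weight} of day $t$ by
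\begin{equation}\label{eq-s}
s_t(z)=\frac{z^t}{1-z}+\sum_{j=t}^{n_0}(h_j-1)z^j,\qquad\text{so that}\qquad \sum_{j=t}^Nh_jz^j=s_t(z)-\frac{z^{N+1}}{1-z}.
\end{equation}
After day $n_0$ the weights form a geometric progression. A \emph{calendar} is an element of
\[
\X_{N,m}=\Big\{x\in\{0,1\}^N:\ \sum_tx_t=m\Big\}.
\]

Our constructions use a small parameter $\delta>0$. We write $O_N(u)$ for a quantity of absolute value at most $C^Nu$, where $C$ depends only on the parameters declared fixed. The phrase ``$\delta$ small'' means $\delta\le C^{-N}$ for a sufficiently large such $C$.

\subsection{Subset sums of a geometric progression}

It is NP-complete to decide whether a graph of maximum degree three has an independent set of a given size \cite{gjs}. We begin by converting this question into one about geometric progressions.

\begin{lemma}\label{lem-geo}
Fix $1/2<y_1<y_2<1$. Let a graph of maximum degree three on $v\ge2$ vertices and an integer $0\le\kappa\le v$ be given. In polynomial time one can construct integers $N'$ and $m'$, with $4v\le N'\le v^{O(1)}$ and $N'/4\le m'\le3N'/4$, and algebraic numbers $y\in[y_1,y_2]$ and $f\in[0,1]$, such that
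\[
\min_{(x_0,\dots,x_{N'-1})\in\X_{N',m'}}\left|\sum_{i=0}^{N'-1}x_iy^i-f\right|
\]
is zero if the graph has an independent set of size $\kappa$, and is at least $(N')^{-2N'}$ otherwise. The numbers $y$ and $f$ can be approximated in time polynomial in $v$ and the number of bits required.
\end{lemma}

The proof is given in Appendix~\ref{app-geo}. The bound $1/2$ is the natural limit. For $y\le1/2$, each power exceeds the sum of the later ones, and a greedy choice finds a subset with a prescribed sum whenever there is one.

\subsection{One metastatic site}

Let $D\in(0,d_{\max})$ be the fraction size of the standard regimen, and put $k_0=\alpha D+\beta D^2$. As in the case study of \cite{source}, we derive both BED limits from the standard regimen:
\begin{equation}\label{eq-std}
B_1=N(\rho D+D^2),\qquad B_0=\varrho Nk_0 .
\end{equation}
The next lemma shows that the optimal value can measure how closely the total weight of a calendar approaches a target $\tau$.

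\begin{lemma}\label{lem-one}
Fix $\alpha,\beta,\theta,\psi,\xi,\tau_d,T_k,\rho,d_{\max},D$ with $\psi>0$ and $\alpha>\beta\rho$. Let $z$ lie in a fixed compact subinterval of $\big(e^{-\xi k_0},\min\{1,e^{\xi(r-k_0)}\}\big)$. Let $N$ be large, $m$ an integer in $[N/5,4N/5]$, $0\le\tau\le1/(1-z)$, and $\delta$ small. There are an explicit instance with one site and one OAR satisfying \eqref{eq-std}, and an explicit number $G>0$, such that
\[
J^*=G\Big[1+\delta^3\Big(\min_{x\in\X_{N,m}}E_1(x)+O_N(\delta)\Big)\Big],\qquad E_1(x)=w(x)\big(\ip{s(z)}{x}-\tau\big)^2 ,
\]
where $w(x)=\Theta(N^{-3/2})$ uniformly in $x$.
\end{lemma}

The proof is given in Appendix~\ref{app-one}. Combining the two lemmas gives our first lower bound.

\begin{theorem}\label{thm-one}
Fix any rational values of $\alpha,\beta,\theta,\psi,\xi,\tau_d,T_k,\rho,d_{\max},D$ such that
\begin{equation}\label{eq-condone}
\psi>0,\qquad \alpha>\beta\rho,\qquad \xi(\alpha D+\beta D^2-r)<\ln2 .
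\end{equation}
Consider the instances with one site, one OAR and the limits \eqref{eq-std}, whose input consists of $N,T,\mu_1,\omega_1,c_{\max},C_{\max}$ and $\varrho$. It is NP-hard to approximate $J^*$ within a factor $1+N^{-25N}$ on these instances.
\end{theorem}

The proof is given in Appendix~\ref{app-hard}. The value of a given regimen can be computed to this accuracy in polynomial time, so finding an optimal regimen is also NP-hard.

\begin{remark}
Condition \eqref{eq-condone} allows $\psi$ to be an arbitrarily small positive constant. The hard instances satisfy $\theta\xi<\omega_1$. If $\psi$ were set to zero in them, Theorem~1 of \cite{source} would place the drug on the last days of treatment. Thus the hypothesis $\psi=0$ in that theorem cannot be weakened to smallness of $\psi$.
\end{remark}

\subsection{Two metastatic sites with fixed daily dose limits}

In the instances of Theorem~\ref{thm-one}, both $c_{\max}$ and $1-\varrho$ are exponentially small. A second site removes both features, as well as the last condition in \eqref{eq-condone}. We assume only that
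\begin{equation}\label{eq-condtwo}
\psi>0,\qquad \alpha+\psi c_{\max}>\beta\rho .
\end{equation}
The second inequality is the classical criterion for fractionation to be beneficial \cite{mizuta}, applied to the fully sensitized tumor.

\begin{lemma}\label{lem-two}
Fix $\alpha,\beta,\theta,\psi,\xi,\tau_d,T_k,\rho,d_{\max},c_{\max}$ satisfying \eqref{eq-condtwo}. Let $z$ lie in a fixed compact subinterval of $(1,e^{\xi r/2})$. Let $m$ be an integer with $n_0<m<N$, let $\tau=O_N(1)$, and let $\delta$ be small. There are an explicit instance with two sites, one OAR, $\varrho=0$ and $C_{\max}=mc_{\max}$, and an explicit number $G>0$, such that
\[
J^*=G\Big[1+w\delta^4\Big(\min_{x\in\X_{N,m}}E_2(x)+O_N(\delta)\Big)\Big],\qquad
E_2(x)=\frac{\big(\ip{s(z)}{x}-\tau\big)^2}{m}+\sum_{t=1}^{n_0}b_t(1-x_t).
\]
Here $w>0$ is a constant and $b_t\ge e^{\xi r}-1$. Every optimal regimen has $c=c_{\max}x$ for a calendar $x$ with $E_2(x)\le\min E_2+O_N(\delta)$. Among the data of the instance, only $B_1$ depends on $\tau$.
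\end{lemma}

The proof is given in Appendix~\ref{app-two}. Its idea is as follows. When $T$ is large, the total cell-kill dominates the objective, and radiation and drug must share the same $m$ days. We choose the sensitivity of the first site so that all calendars tie to first order. Adjusting the radiation doses within the BED limit then produces a second-order gain, which depends on the sum of the chosen weights and on the sum of their squares. The squares form another geometric progression, and the second site cancels their contribution.

\begin{theorem}\label{thm-two}
Fix any rational values of $\alpha,\beta,\theta,\psi,\xi,\tau_d,T_k,\rho,d_{\max},c_{\max}$ satisfying \eqref{eq-condtwo}. Consider the instances with two sites, one OAR and $\varrho=0$, whose input consists of $N,T,B_1,C_{\max}$ and $(p_i,\mu_i,\omega_i)_{i=1,2}$. It is NP-hard to approximate $J^*$ within a factor $1+N^{-25N}$ on these instances.
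\end{theorem}

The same construction limits any description of the optimal drug schedules, without a complexity assumption.

\begin{theorem}\label{thm-many}
Fix parameters as in Lemma~\ref{lem-two}, and let $N>T_k$ and $n_0<m<N$. Take one OAR, $\varrho=0$ and $C_{\max}=mc_{\max}$. There are values of $T$ and $(p_i,\mu_i,\omega_i)_{i=1,2}$ with the following property. For each of the $\binom{N-n_0}{m-n_0}$ calendars $x\in\X_{N,m}$ with $x_1=\dots=x_{n_0}=1$, there is an OAR tolerance $B_1$ at which every optimal regimen has drug schedule $c_{\max}x$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app-hard}.

\begin{remark}
The patient in Theorem~\ref{thm-many} satisfies $\theta\xi<\min_i\omega_i$. With $\psi=0$, Theorem~1 of \cite{source} would prescribe the same drug schedule for every tolerance. With $\psi>0$ and $T_k\le2$, every choice of $m$ drug days is the only optimal choice for some tolerance.
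\end{remark}

\subsection{Approximation by dynamic programming}

We now show that the lower bounds must involve very high accuracy. Let
\[
\Lambda=1+\xi k(d_{\max},c_{\max})+c_{\max}\max_i\omega_i .
\]
This bounds the effect of one day of treatment on the exponents in \eqref{eq-J}.

\begin{theorem}\label{thm-dp}
Consider any feasible instance of \eqref{eq-J}--\eqref{eq-box}, with any numbers of sites and OARs, and let $0<\varepsilon<1$. A regimen with algebraic doses that satisfies all constraints exactly and has $J\le(1+\varepsilon)J^*$ can be computed in time polynomial in the input size, $\Lambda$ and $1/\varepsilon$.
\end{theorem}

The proof is given in Appendix~\ref{app-dp}. The algorithm runs the DP of \cite{source} backward in time, which makes the state variable $\sum_td_tc_t$ unnecessary, and then corrects the doses to restore feasibility.

\begin{remark}
In the hard instances of Theorems~\ref{thm-one} and~\ref{thm-two}, $\Lambda$ is bounded by a constant. Hence $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$ in Theorem~\ref{thm-dp} unless $\mathrm P=\mathrm{NP}$.
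\end{remark}

\section{The cervical cancer parameters}\label{sec-cervix}

The case study of \cite{source} takes $\alpha=0.43\ \mathrm{Gy}^{-1}$, $[\alpha/\beta]\in\{3,12,20\}$ Gy, $\xi=2/3$, $\tau_d=4.5$ days, $T_k=21$ days, $D=1.8$ Gy and $d_{\max}=5$ Gy. The bladder has $\rho=2/0.6048\approx3.31$ Gy. In the scenario with radio-sensitization, $\psi c_{\max}=3.21\ \mathrm{Gy}^{-1}$.

For all three tumor ratios, $\alpha+\psi c_{\max}=3.64$ and $\beta\rho<0.48$, so \eqref{eq-condtwo} holds. For the ratios $12$ and $20$ we also have $\alpha>\beta\rho$, and $\xi(\alpha D+\beta D^2-r)$ is about $0.49$ and $0.46$, respectively. Both values are below $\ln2$, so \eqref{eq-condone} holds as well. The increase of about $0.026$ in $\alpha$ that \cite{source} attributes to cisplatin changes none of these conclusions. Our lower bounds therefore apply with the published tumor, sensitization and organ parameters. The horizon, the site data and the total dose limits come from the constructions, as does the daily drug limit in Theorem~\ref{thm-one}.

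\section{Conclusion}\label{sec-conclusion}

Radio-sensitization makes the CRT problem of \cite{source} NP-hard already for one metastatic site, the case in which the drug schedule is otherwise known in closed form. Unless $\mathrm P=\mathrm{NP}$, no efficiently computable formula gives the optimal regimen in general, and no reformulation can be solved in time polynomial in the input size and the number of digits required. A DP on a dose grid achieves polynomial dependence on $1/\varepsilon$. The lower bounds also apply to the re-oxygenation model of \cite{source}, which contains the static model as the case of constant oxygen pressure.

These results are limits on exact optimization and on structure theorems. The reductions use very long treatment horizons, the tolerances in Theorem~\ref{thm-many} lie in a narrow window, and the competing regimens differ by clinically negligible amounts. We have not determined the complexity of the one-site problem when $\psi$ and $c_{\max}$ are both fixed, or that of the problem when $\psi>0$ and $\alpha+\psi c_{\max}\le\beta\min_j\rho_j$. The best exponent of $1/\varepsilon$ in Theorem~\ref{thm-dp} is also left open.

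\begin{thebibliography}{99}
\bibitem{ahmed} S. Ahmed and A. Atamt\"urk. Maximizing a class of submodular utility functions. \emph{Math. Program.} 128:149--169, 2011.
\bibitem{risk} H. Badri, J. Ramakrishnan, and K. Leder. Minimizing metastatic risk in radiotherapy fractionation schedules. \emph{Phys. Med. Biol.} 60:N405--N417, 2015.
\bibitem{source} H. Badri, E. Salari, Y. Watanabe, and K. Leder. Optimizing chemoradiotherapy to target multi-site metastatic disease and tumor growth. arXiv:1603.00349. Journal version: \emph{INFORMS J. Comput.} 30:259--277, 2018.
\bibitem{bpr} S. Basu, R. Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Second edition, Springer, 2006.
\bibitem{boker} U. Boker, T. A. Henzinger, and J. Otop. The target discounted-sum problem. In \emph{Proc. LICS}, 2015.
\bibitem{bortfeld} T. Bortfeld, J. Ramakrishnan, J. N. Tsitsiklis, and J. Unkelbach. Optimization of radiation therapy fractionation schedules in the presence of tumor repopulation. \emph{INFORMS J. Comput.} 27:788--803, 2015.
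\bibitem{fernandez} L. A. Fern\'andez and L. Fern\'andez. Analytical solution to the radiotherapy fractionation problem including dose bound constraints. arXiv:2102.08237.
\bibitem{gjs} M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoret. Comput. Sci.} 1:237--267, 1976.
\bibitem{konig} D. K\"onig, M. Lohrey, and G. Zetzsche. Knapsack and subset sum problems in nilpotent, polycyclic, and co-context-free groups. arXiv:1507.05145.
\bibitem{mizuta} M. Mizuta et al. A mathematical study to select fractionation regimen based on physical dose distribution and the linear-quadratic model. \emph{Int. J. Radiat. Oncol. Biol. Phys.} 84:829--834, 2012.
\bibitem{saberian} F. Saberian, A. Ghate, and M. Kim. A two-variable linear program solves the standard linear-quadratic formulation of the fractionation problem in cancer radiotherapy. \emph{Oper. Res. Lett.} 43:254--258, 2015.
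\bibitem{salari} E. Salari, J. Unkelbach, and T. Bortfeld. A mathematical programming approach to the fractionation problem in chemoradiotherapy. arXiv:1312.5657.
\end{thebibliography}

\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

Auxiliary notation is local to each appendix.

\subsection{Proof of Lemma \ref{lem-geo}}\label{app-geo}

\begin{proof}
We construct an irreducible polynomial $P$ with a root $y\in[y_1,y_2]$, and a polynomial $F$. The polynomials of degree less than $N'$ with coefficients in $\{0,1\}$ that are congruent to $F$ modulo $P$ will correspond to independent sets.

\medskip\noindent\emph{Step 1: initial coefficients that force a root.}
This step does not depend on the graph. Choose a rational $y_0\in(y_1,y_2)$ and put $R_j=y_0^j/(1-y_0)$. Since $y_0>1/2$, we have $y_0^j<R_{j+1}$. Start with $P_1=1$ and set $P_{j+1}=P_j\pm X^j$, with the sign opposite to that of $P_j(y_0)$ (either sign if this value is zero). By induction, $|P_j(y_0)|<R_j$ for all $j$.

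The limiting power series is analytic in the unit disc and is not identically zero. It therefore has a sign $\sigma\in\{\pm1\}$ at some rational $y'\in(y_1,y_2)$. Fix $j$ so large that every power series with coefficients in $\{0,\pm1\}$ that begins with $P_j$ has sign $\sigma$ at $y'$. Put
\[
\bar P=P_j-\sigma(X^j+\dots+X^{L-1}),
\]
where $L>j$ is a power of two so large that $|P_j(y_0)|-R_j+2R_L<0$ and $y_2^L\le1-y_2$. Every polynomial with coefficients in $\{0,\pm1\}$ that begins with $\bar P$ has sign $\sigma$ at $y'$ and sign $-\sigma$ at $y_0$.

Let $A=2-\bar P=\sum_{i<L}A_iX^i$. Then $A_0=1$ and every $A_i$ is $\pm1$.

\medskip\noindent\emph{Step 2: representing the graph by tiles.}
Color the vertices greedily with ten colors so that distinct vertices at distance at most two have different colors. Label the vertices with distinct strings of $\lceil\log_2v\rceil$ bits. For each color, bit position and bit value, form the set of vertices that have this color and this value in this position. This gives sets $V_0,\dots,V_{b-1}$, where $b=20\lceil\log_2v\rceil$. Put $\phi_i(u)=\min\{2,\operatorname{dist}(u,V_i)\}$, with value $2$ if $V_i$ is empty. For distinct vertices $u,w$:
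\begin{enumerate}
\item[(a)] $u$ and $w$ are adjacent if and only if $|\phi_i(u)-\phi_i(w)|\le1$ for all $i$;
\item[(b)] there is an $i$ with $\phi_i(u)=0<\phi_i(w)$.
\end{enumerate}
For (b), take a set that contains $u$ but not $w$. In (a), the inequalities are clear for adjacent vertices. If $u$ and $w$ are not adjacent, the closed neighborhood of $w$ contains at most one vertex with the color of $u$, and this vertex is not $u$. Some $V_i$ thus contains $u$ and misses that neighborhood, which gives $\phi_i(u)=0$ and $\phi_i(w)=2$.

Let $M=L4^b$. Define the anchor and the tile of $u$ by
\[
a(u)=L\sum_{i<b}\phi_i(u)4^i,\qquad
\mathcal T_u=\Big\{a(u)+j+L\sum_{i<b}\epsilon_i4^i:\ 0\le j<L,\ \epsilon\in\{0,1\}^b\Big\}.
\]
The base-four digits $\phi_i(u)+\epsilon_i$ produce no carries. By (a), two tiles meet exactly when their vertices are adjacent. By (b), all tiles lie in $[L,M)$, and $a(u)$ belongs to no tile other than $\mathcal T_u$.

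\medskip\noindent\emph{Step 3: the irreducible polynomial.}
Define
\[
C(X)=A(X)\prod_{i<b}\big(1+X^{L4^i}\big),\qquad P(X)=2+(X^M-1)\,C(X).
\]
The coefficient of $X^i$ in $X^{a(u)}C$ is $A_{i\bmod L}$ if $i\in\mathcal T_u$, and zero otherwise. Since $\deg C<M$ and $C(0)=1$, the coefficients of $P$ lie in $\{0,\pm1\}$, and $P$ begins with $\bar P$. By Step~1, bisection between $y_0$ and $y'$ converges to a root $y\in[y_1,y_2]$ of $P$, and computes it in polynomial time.

The numbers $L$, $L4^i$ and $M$ are powers of two. Modulo $2$ we therefore have
\[
A\equiv(1+X)^{L-1},\qquad 1+X^{L4^i}\equiv(1+X)^{L4^i},\qquad X^M-1\equiv(1+X)^M .
\]
Hence $P(X+1)\equiv X^{\deg P}\pmod2$. The constant term of $P(X+1)$ is $P(1)=2$. By Eisenstein's criterion, $P$ is irreducible over $\mathbb Q$.

\medskip\noindent\emph{Step 4: the target.}
Let $I$ be the set of anchors. Let $Z$ be the set of positions $i$ that lie in some tile and have $A_{i\bmod L}=1$, so that $I\subseteq Z$. Put
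\[
F=\sum_{i\in Z\setminus I}X^i+\sum_{0\le i<M,\ i\notin Z}X^{M+i},\qquad f=F(y),\qquad N'=2M,\qquad m'=M-v+2\kappa .
\]
These integers satisfy the stated bounds, and $F(1)=M-v$. Since $F$ has no term of degree below $L$, we have $0\le f\le y^L/(1-y)\le1$.

We identify a vector $x$ with the polynomial $\sum_ix_iX^i$. Suppose that $x=F+PQ$, where $Q=\sum_iq_iX^i\in\mathbb Z[X]$ and $\deg(CQ)<M$. Comparing coefficients gives, for $0\le i<M$,
\begin{equation}\label{eq-coef}
x_{M+i}=\mathbf 1[i\notin Z]+(CQ)_i,\qquad x_i+x_{M+i}=\mathbf 1[i\notin I]+2q_i .
\end{equation}
Also, $x(1)=M-v+2Q(1)$. If $Q=\sum_{u\in U}X^{a(u)}$ for a set $U$ of vertices, then
\begin{equation}\label{eq-cover}
(CQ)_i=A_{i\bmod L}\cdot\#\{u\in U: i\in\mathcal T_u\}.
\end{equation}

Let $U$ be an independent set of size $\kappa$, and take this $Q$. The tiles of $U$ are disjoint. By \eqref{eq-cover}, $(CQ)_i\in\{0,1\}$ for $i\in Z$ and $(CQ)_i\in\{0,-1\}$ for $i\notin Z$. Thus $x_{M+i}\in\{0,1\}$. If $i\notin I$, then $x_i=1-x_{M+i}$. If $i\in I$, then $i$ lies in only one tile, so $x_{M+i}=q_i$ and $x_i=q_i$. Hence $x\in\X_{N',m'}$ and $x(y)=f$.

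Conversely, let $x\in\X_{N',m'}$ satisfy $x(y)=f$. Since $P$ is irreducible with leading coefficient $\pm1$, we have $x=F+PQ$ with $Q\in\mathbb Z[X]$. From $\deg(x-F)<2M$ we get $\deg(CQ)<M$. The left side of the second identity in \eqref{eq-coef} lies in $\{0,1,2\}$. This forces $q_i=0$ for $i\notin I$ and $q_i\in\{0,1\}$ for $i\in I$. So $Q=\sum_{u\in U}X^{a(u)}$ for some $U$, and $x(1)=m'$ gives $|U|=\kappa$. The first identity gives $|(CQ)_i|\le1$. By \eqref{eq-cover}, the tiles of $U$ are disjoint, so $U$ is independent.

\medskip\noindent\emph{Step 5: the gap.}
We use the standard Liouville estimate. Let $H=x-F$ with $x\in\X_{N',m'}$ and $H(y)\ne0$. The product of $H(\eta)$ over the roots $\eta$ of $P$ is, up to sign, the resultant of $P$ and $H$. It is a nonzero integer because $P$ is irreducible. Each factor satisfies $|H(\eta)|\le N'\max\{1,|\eta|\}^{N'}$. By Landau's inequality, $\prod_\eta\max\{1,|\eta|\}$ is at most the Euclidean norm of the coefficient vector of $P$, and hence at most $N'$. There are fewer than $N'$ roots, so $1\le|H(y)|\,(N')^{2N'}$.
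\end{proof}

\subsection{Proof of Lemma \ref{lem-one}}\label{app-one}

\begin{proof}
Write $s=s(z)$. Its entries are positive and their sum is bounded by a constant. Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the vectors with zero sum. Every calendar satisfies
\begin{equation}\label{eq-R}
\|\Pi(x+s)\|^2=R+2\ip{s}{x},\qquad R=m\Big(1-\frac mN\Big)+\|\Pi s\|^2-\frac{2m}N\sum_ts_t .
\end{equation}
For large $N$ we have $R=\Theta(N)$. Put
\[
\nu=(R+2\tau)^{-1/2},\qquad a=\alpha+2\beta D,\qquad A=\frac{a}{\rho+2D}-\beta .
\]
The hypothesis $\alpha>\beta\rho$ gives $A>0$.

\medskip\noindent\emph{The instance.} Let $p_1=1$ and
\begin{gather*}
c_{\max}=a\delta/\psi,\qquad C_{\max}=mc_{\max},\qquad B_0=Nk_0-A\delta^4,\\
\mu_1=\xi(r-k_0)-\ln z,\qquad \omega_1=\xi(\theta+\psi D+\psi\nu\delta).
\end{gather*}
The range of $z$ ensures that $\mu_1>0$ and that $g_1=ze^{\xi k_0}$ exceeds $1$ by a constant. Choose $T$ so that $e^{-\xi k_0N}I_1=1/\delta$. Then $N+2\le T=O(N+\log(1/\delta))$.

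\medskip\noindent\emph{The feasible radiation doses.} Write $d_t=D+u_t$. Constraints \eqref{eq-oar} and \eqref{eq-tumor} become
\[
(\rho+2D)\sum_tu_t+\|u\|^2\le0,\qquad a\sum_tu_t+\beta\|u\|^2\ge-A\delta^4 .
\]
Substituting the first into the second gives $\|u\|\le\delta^2$, and then $\sum_tu_t=O_N(\delta^4)$. Conversely, if $\|u\|=\delta^2$ and $\sum_tu_t=-\delta^4/(\rho+2D)$, both constraints hold with equality, and the daily limits hold because $\delta$ is small. For such $u$, the vector $\Pi u$ can have any zero-sum direction, and its norm is $\delta^2+O_N(\delta^6)$. Therefore, for any vector $v$ with entries $O_N(1)$,
\begin{equation}\label{eq-support}
\max_{u\text{ feasible}}\ip{v}{u}=\delta^2\|\Pi v\|+O_N(\delta^4).
\end{equation}

\medskip\noindent\emph{The objective.} Write $c=c_{\max}x$, where now $x\in[0,1]^N$ and $\sum_tx_t=m$. Direct substitution gives $\xi k(d_t,c_t)-\omega_1c_t=\xi k_0+y_t$, where
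\[
y_t=\xi a\big[(1+\delta x_t)u_t-\nu\delta^2x_t\big]+\xi\beta u_t^2=O_N(\delta^2).
\]
With $Y_t=\sum_{j\le t}y_j$, equation \eqref{eq-form} reads
\[
\frac{\delta(J-J_c)}{q_1}=e^{-Y_N}+\delta\sum_{t=1}^Nh_tz^te^{-Y_t}.
\]
Replace $e^{-Y_t}$ by $1-Y_t+O_N(\delta^4)$. By \eqref{eq-s}, the coefficient of $-y_t$ is $1+\delta s_t-\delta z^{N+1}/(1-z)$. Using $\sum_tu_t=O_N(\delta^4)$ and $\sum_tx_t=m$, we obtain
\[
\frac{\delta J}{q_1}=\Gamma-\xi a\delta\big[\ip{x+s}{u}-\nu\delta^2\ip{s}{x}\big]+O_N(\delta^4),
\]
uniformly over these regimens, where
\[
\Gamma=1+\frac{\delta J_c}{q_1}+\delta\sum_{t=1}^Nh_tz^t+\xi a\nu\delta^2m\Big(1-\frac{\delta z^{N+1}}{1-z}\Big)=1+O_N(\delta).
\]
The constraints on $u$ and on $x$ are separate, so \eqref{eq-support} gives
\[
\frac{\delta J^*}{q_1}=\Gamma-\xi a\delta^3\max_x\Phi(x)+O_N(\delta^4),\qquad \Phi(x)=\|\Pi(x+s)\|-\nu\ip{s}{x} .
\]
The function $\Phi$ is convex. Its maximum over $\{x\in[0,1]^N:\sum_tx_t=m\}$ is thus attained at a vertex, that is, at a calendar. For a calendar, \eqref{eq-R} and completing the square give
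\[
\Phi(x)=\frac1{2\nu}+\frac{\nu R}2-\frac\nu2\Big(\sqrt{R+2\ip{s}{x}}-\sqrt{R+2\tau}\Big)^2 .
\]
The lemma follows with
\[
G=\frac{q_1}{\delta}\Big[\Gamma-\xi a\delta^3\Big(\frac1{2\nu}+\frac{\nu R}2\Big)\Big],\qquad
w(x)=\frac{2\xi a\nu}{\big(\sqrt{R+2\ip{s}{x}}+\sqrt{R+2\tau}\big)^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem-two}}\label{app-two}

\begin{proof}
Choose the unit of drug so that $c_{\max}=1$. For $D>0$ put
\[
a=\alpha+\psi+2\beta D,\qquad \lambda=\frac a{\rho+2D},\qquad A=\lambda-\beta,\qquad \chi=\lambda\rho-\alpha .
\]
By \eqref{eq-condtwo}, $A>0$, and $\chi\to\psi>0$ as $D\to0$. Fix a rational $D\in(0,d_{\max})$ with $\chi>0$. Let $Q=A/a^2$, $k_1=k(D,1)$ and $B(d)=\rho d+d^2$. Write $s=s(z)$ and $s'=s(z^2)$.

\medskip\noindent\emph{Step 1: the instance.} Set
\[
\zeta=\frac{\xi\delta}{4Q}\cdot\frac{z+1}{z-1},\qquad \Delta=\frac{\delta^2\tau}{2Q\lambda},\qquad B_1=mB(D)+\Delta,\qquad C_{\max}=m,
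\]
\[
\mu_1=\xi r-\ln z,\qquad \mu_2=\xi r-2\ln z,\qquad \omega_1=\xi k_1,\qquad \omega_2=\xi k_1-\zeta .
\]
Then $\mu_i>0$, $\omega_i>\theta\xi$, $g_1=z$ and $g_2=z^2$. Choose $T$ so that
\[
\delta^2I_1+\delta^3e^{-\zeta m}I_2=1 .
\]
The left side increases with $T$, and the solution satisfies $N+2\le T=O(\log(1/\delta))$. Finally, choose $p_1,p_2>0$ with sum one so that $q_2=\delta q_1$, and put $G_0=q_1/\delta^2$. Among the data, only $B_1$ depends on $\tau$.

Let $y_t=k(d_t,c_t)-k_1c_t$ and $Y_t=\sum_{j\le t}y_j$. Equation \eqref{eq-form} becomes
\begin{equation}\label{eq-twoJ}
\frac{J-J_c}{G_0}=e^{-\xi Y_N}+\delta^2\sum_{t=1}^Nh_tz^te^{-\xi Y_t}+\delta^3\sum_{t=1}^Nh_tz^{2t}e^{-\xi Y_t-\zeta S_t}.
\end{equation}

\medskip\noindent\emph{Step 2: the loss in total cell-kill.} Define $\ell_t=\lambda\big(B(d_t)-B(D)c_t\big)-y_t$. Using $\psi=\chi+2AD$, we obtain the identity
\begin{equation}\label{eq-loss}
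\ell_t=A(d_t-Dc_t)^2+AD^2c_t(1-c_t)+\chi d_t(1-c_t)\ \ge\ 0 .
\end{equation}
Put $L=\lambda\Delta-Y_N$. Since $S_N=m$, every feasible regimen satisfies
\[
L=\sum_t\ell_t+\lambda\Big(B_1-\sum_tB(d_t)\Big)\ \ge\ \sum_t\ell_t .
\]
Let $x_t$ be an element of $\{0,1\}$ nearest to $c_t$. By \eqref{eq-loss}, $|c_t-x_t|=O(\ell_t)$ and $|d_t-Dc_t|=O(\sqrt{\ell_t})$. If $x_t=0$, then also $d_t=O(\ell_t)$. The quantity $y_t$ is a polynomial in $(d_t,c_t)$ that vanishes at $(0,0)$ and at $(D,1)$. Its derivative in $d_t$ at $(D,1)$ is $a$. Hence
\begin{equation}\label{eq-y}
y_t=O(\ell_t)\quad\text{if }x_t=0,\qquad y_t=a(d_t-Dc_t)+O(\ell_t)\quad\text{if }x_t=1 .
\end{equation}
As $\ell_t$ is bounded, it follows that $Y_t=O_N(\sqrt L)$ for all $t$.

\medskip\noindent\emph{Step 3: expansion of the objective.} Let
\[
\Gamma_0=J_c/G_0+e^{-\xi\lambda\Delta}+\delta^2\sum_{t=1}^Nh_tz^t+\delta^3\sum_{t=1}^Nh_tz^{2t}=1+O_N(\delta^2).
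\]
Write $e^{-\xi Y_N}=e^{-\xi\lambda\Delta}e^{\xi L}$ and apply $e^u\ge1+u$ in \eqref{eq-twoJ}. For every feasible regimen this gives
\begin{equation}\label{eq-apriori}
J/G_0-\Gamma_0\ \ge\ \tfrac12\xi L-O_N(\delta^2\sqrt L)-O_N(\delta^4).
\end{equation}

Now suppose that $L=O_N(\delta^4)$. Then $c-x=O_N(\delta^4)$, so $x\in\X_{N,m}$, and $Y_t=O_N(\delta^2)$. Expand \eqref{eq-twoJ} to first order in $L$, $Y_t$ and $\zeta S_t$, and exchange the order of summation using \eqref{eq-s}. This yields
\begin{equation}\label{eq-expand}
J/G_0=\Gamma+\xi\big[L-\delta^2\ip{s}{y}\big]-\delta^3\zeta\ip{s'}{x}+O_N(\delta^5),
\end{equation}
where
\[
\Gamma=\Gamma_0-\xi\delta^2\lambda\Delta\frac{z^{N+1}}{z-1}-\delta^3\zeta m\frac{z^{2N+2}}{z^2-1}=\Gamma_0+O_N(\delta^4).
\]
Put $u_t=y_t/\delta^2$. By \eqref{eq-y}, $u_t=O_N(\delta^2)$ when $x_t=0$, and so $\sum_tx_tu_t=\tau/(2Q)+O_N(\delta^2)$. When $x_t=1$, \eqref{eq-loss} and \eqref{eq-y} give $\ell_t\ge Qy_t^2-O_N(\delta^6)$. Completing the square and applying the Cauchy--Schwarz inequality, we find
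\begin{align}
\frac{L-\delta^2\ip{s}{y}}{\delta^4}
&\ge Q\sum_tx_t\Big(u_t-\frac{s_t}{2Q}\Big)^2-\frac1{4Q}\sum_tx_ts_t^2-O_N(\delta^2)\notag\\
&\ge\frac1{4Q}\Big[\frac{(\ip{s}{x}-\tau)^2}m-\sum_tx_ts_t^2\Big]-O_N(\delta^2).\label{eq-cs}
\end{align}

\medskip\noindent\emph{Step 4: attaining the bound.} Given any calendar $x$, take $c=x$, and take $d_t=0$ when $x_t=0$. When $x_t=1$, define $d_t>0$ by
\[
B(d_t)=B(D)+\frac{\delta^2\bar u_t}\lambda,\qquad \bar u_t=\frac1{2Q}\Big(s_t+\frac{\tau-\ip{s}{x}}m\Big).
\]
Since $\sum_tx_t\bar u_t=\tau/(2Q)$, the OAR constraint holds with equality. On drug days, $\lambda B'(D)=a$ gives $d_t=D+\delta^2\bar u_t/a+O_N(\delta^4)$, so the regimen is feasible. On those days we also have $\ell_t=Q\delta^4\bar u_t^2+O_N(\delta^6)$ and $y_t=\delta^2\bar u_t-\ell_t$. Thus $L=\sum_t\ell_t=O_N(\delta^4)$, and both inequalities in \eqref{eq-cs} are equalities up to $O_N(\delta^2)$.

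In particular, $J^*/G_0\le\Gamma_0+O_N(\delta^4)$. By \eqref{eq-apriori}, every optimal regimen has $L=O_N(\delta^4)$, so \eqref{eq-expand} and \eqref{eq-cs} apply to it. We conclude that
\begin{equation}\label{eq-value}
\frac{J^*}{G_0}=\Gamma+\frac{\xi\delta^4}{4Q}\min_{x\in\X_{N,m}}\Big[\frac{(\ip{s}{x}-\tau)^2}m-\sum_tb_tx_t\Big]+O_N(\delta^5),
\qquad b_t=s_t^2+\frac{z+1}{z-1}s_t' .
\end{equation}
Moreover, the rounded calendar of any optimal regimen attains this minimum up to $O_N(\delta)$.

\medskip\noindent\emph{Step 5: the cancellation.} Let $H_t=\sum_{j=t}^{n_0}(h_j-1)z^j$ and $H_t'=\sum_{j=t}^{n_0}(h_j-1)z^{2j}$. When \eqref{eq-s} is substituted into $b_t$, the terms $\pm z^{2t}/(z-1)^2$ cancel, leaving
\[
b_t=H_t^2+\frac{(z+1)H_t'-2z^tH_t}{z-1}.
\]
This is zero for $t>n_0$. For $t\le n_0$, the inequality $H_t'\ge z^tH_t$ gives $b_t\ge z^tH_t\ge e^{\xi r}-1$. Hence \eqref{eq-value} is the asserted formula, with $w=\xi/(4Q)$ and $G=G_0\big(\Gamma-w\delta^4\sum_tb_t\big)$.

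It remains to show that an optimal regimen has $c=x$ exactly. Otherwise, since $c$ and $x$ have the same sum, there are days $i,j$ with $x_i=0<c_i$ and $c_j<1=x_j$. Moving drug from day $i$ to day $j$ preserves feasibility and increases $Y_N$ at rate $\psi(d_j-d_i)=\psi D+O_N(\delta^2)$. The first term of \eqref{eq-twoJ} then decreases at a rate bounded away from zero, while the other terms change at rate $O_N(\delta^2)$. This contradicts optimality.
\end{proof}

\subsection{Proofs of Theorems \ref{thm-one}, \ref{thm-two} and \ref{thm-many}}\label{app-hard}

\begin{proof}[Proof of Theorems \ref{thm-one} and \ref{thm-two}]
We reduce from the independent set problem in graphs of maximum degree three. We may assume that the graph is larger than any given constant. Apply Lemma~\ref{lem-geo} with the interval specified below, and put $N=n_0+N'$ and $\delta=N^{-5N}$.

For Theorem~\ref{thm-one}, the last condition in \eqref{eq-condone} allows us to choose $[y_1,y_2]$ inside both $(1/2,1)$ and $(e^{-\xi k_0},e^{\xi(r-k_0)})$. Apply Lemma~\ref{lem-one} with
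\[
z=y,\qquad m=m',\qquad \tau=\frac{z^{n_0+1}f}{1-z}.
\]
If a calendar uses one of the first $n_0$ days, then $\ip{s(z)}{x}\ge z^{n_0}/(1-z)\ge\tau+z^{n_0}$, because $f\le1$. For every other calendar,
\[
\ip{s(z)}{x}-\tau=\frac{z^{n_0+1}}{1-z}\Big(\sum_{i=0}^{N'-1}x_{n_0+1+i}\,y^i-f\Big).
\]

For Theorem~\ref{thm-two}, choose $[y_1,y_2]$ inside both $(1/2,1)$ and $(e^{-\xi r/2},1)$. Apply Lemma~\ref{lem-two} with
\[
z=1/y,\qquad m=n_0+m',\qquad \tau=\sum_{t=1}^{n_0}s_t(z)+\frac{z^Nf}{1-z}.
\]
If a calendar omits one of the first $n_0$ days, then $E_2(x)\ge e^{\xi r}-1$. For every other calendar,
\[
\ip{s(z)}{x}-\tau=\frac{z^N}{1-z}\Big(\sum_{i=0}^{N'-1}x_{N-i}\,y^i-f\Big).
\]
To make $B_1$ rational, we build the instance from a rational number within $\delta$ of $\tau$. This changes $E_2$ by $O_N(\delta)$, which is absorbed in the error term.

In both cases, Lemma~\ref{lem-geo} shows that the minimum of $E_1$ or $E_2$, at the exact $\tau$, is zero if an independent set of size $\kappa$ exists. Otherwise it is at least $C^{-N}N^{-4N}$ for a constant $C$. Take $j=3$ in the first case and $j=4$ in the second. After increasing $C$, we have
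\[
J^*/G\le1+\delta^jC^NN^{-5N}\ \ \text{if the set exists},\qquad
J^*/G\ge1+\delta^jC^{-N}N^{-4N}\ \ \text{otherwise}.
\]
Since $\delta^j\ge N^{-20N}$, these bounds differ by more than $10N^{-25N}$ for large $N$.

The constraint data are rational and have polynomial length. The remaining data $p_i,\mu_i,\omega_i,T$ occur only in the objective. They and $G$ can be computed to polynomially many bits in polynomial time from the formulas in Appendices~\ref{app-one} and~\ref{app-two}, using bisection for $T$. The numbers $\mu_i$ and $\omega_i$ are bounded by constants, while $T$ and $|\ln p_i|$ are $O(N\log N)$.

Each term of \eqref{eq-J} is positive. Since $T\ge N+2$, the derivatives of its logarithm with respect to $\ln p_i,\mu_i,\omega_i$ and $T$ are bounded by a polynomial in $N$, uniformly over the feasible regimens. We can therefore round these data to rationals of polynomial length, keeping $\sum_ip_i=1$, and change $\ln J^*$ by less than $N^{-26N}$. An approximation of the rounded optimal value within a factor $1+N^{-25N}$ distinguishes the two cases.
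\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-many}]
Use Lemma~\ref{lem-two} with a rational $z\in(1,e^{\xi r/2})$. For a calendar $x$ as in the statement, take $\tau=\ip{s(z)}{x}$, so that $E_2(x)=0$. Let $x'\ne x$ be another calendar. If it omits one of the first $n_0$ days, then $E_2(x')>0$. Otherwise,
\[
\ip{s(z)}{x'}-\tau=\frac1{1-z}\sum_{t>n_0}(x_t'-x_t)z^t\ne0,
\]
because a nonzero polynomial with coefficients in $\{0,\pm1\}$ has no rational root greater than one. So $E_2(x')>0$ in this case too.

There are finitely many pairs $(x,x')$, and these values of $E_2$ do not depend on $\delta$. Choose $\delta$ so that the error term in Lemma~\ref{lem-two} is below all of them. For each $x$, every optimal regimen of the corresponding instance then has drug schedule $c_{\max}x$. These instances differ only in $B_1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-dp}}\label{app-dp}

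\begin{proof}
Choose units so that $d_{\max}=c_{\max}=1$. Every exponent in \eqref{eq-J} has partial derivatives of absolute value at most $2\Lambda$ with respect to the doses. Moving a regimen by $\ell_1$-distance $u$ within the daily limits therefore changes $\ln J$ by at most $2\Lambda u$.

\medskip\noindent\emph{The recursion.} Grouping the terms of \eqref{eq-J} gives
\[
J=\sum_{t=0}^Ne^{-\xi K_t}F_t(S_N-S_t)
\]
for explicit positive functions $F_t$. Restrict all doses to the grid $\{0,1/H,\dots,1\}$. The state $(U,V,S)$ at stage $t$ consists of the sums of $d_j$, $d_j^2$ and $c_j$ over the days $j>t$. Put $\Phi_N(0,0,0)=F_N(0)$, give unattainable states the value $\infty$, and compute
\[
\Phi_t(U,V,S)=F_t(S)+\min_{d,c}\ e^{-\xi k(d,c)}\,\Phi_{t+1}(U-d,V-d^2,S-c).
\]
By induction, $\Phi_0(U,V,S)$ is the least value of $J$ among grid regimens with these totals. There are $O(N^3H^4)$ states per stage and $(H+1)^2$ choices per state.

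\medskip\noindent\emph{Selecting a state.} Call a pair $(U',V')$ \emph{feasible} if it satisfies \eqref{eq-oar} and \eqref{eq-tumor}, read as linear inequalities in the sum and the sum of squares of the doses, together with
\[
0\le U'\le N,\qquad (U')^2/N\le V'\le\lfloor U'\rfloor+(U'-\lfloor U'\rfloor)^2 .
\]
The two bounds on $V'$ are the least and greatest sums of squares of $N$ numbers in $[0,1]$ with sum $U'$. Hence every feasible regimen gives a feasible pair.

Let $\eta=2N/H$. Call a state at stage zero \emph{admissible} if $S\le C_{\max}$ and there is a feasible pair with $|U-U'|\le\eta$ and $|V-V'|\le\eta$. For each value of $\lfloor U'\rfloor$, this is a system of inequalities of degree at most two in two unknowns. Systems with a fixed number of unknowns and fixed degree can be decided in polynomial time, and an algebraic solution of bounded degree can be found when one exists \cite{bpr}.

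Choose the admissible state with the least value of $\Phi_0$, a grid regimen attaining this value, and an associated feasible pair $(U',V')$. Rounding an optimal regimen down to the grid moves it by at most $\eta$ in $\ell_1$ and gives an admissible state. The chosen regimen thus has $J\le e^{2\Lambda\eta}J^*$.

\medskip\noindent\emph{Restoring feasibility.} First move radiation doses, all in the same direction, until their sum is $U'$. This moves the regimen by at most $\eta$ in $\ell_1$ and leaves the sum of squares within $3\eta$ of $V'$.

If the sum of squares is too large, move $d$ along the segment toward the constant vector with sum $U'$ until the sum of squares equals $V'$. The Euclidean length of this move is at most $\sqrt{3\eta}$.

If it is too small, take two doses strictly between $0$ and $1$ and transfer dose from the smaller to the larger. Stop when $V'$ is reached or one of the two doses reaches a bound, and repeat if necessary. A transfer of size $u$ raises the sum of squares by at least $2u^2$, so it moves the regimen by $2u\le\sqrt{6\eta}$. At most $N$ transfers are needed, because the sum of squares is maximal once at most one dose is strictly between the bounds.

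The resulting regimen has totals $(U',V')$ and an unchanged drug schedule, so it is feasible. It satisfies
\[
\ln(J/J^*)\le2\Lambda\big(2\eta+N\sqrt{6\eta}\big),
\]
which is at most $\varepsilon/4$ for a suitable $H=O(N^3\Lambda^2/\varepsilon^2)$. The recursion uses only sums, products and minima of positive numbers. Floating-point numbers with polynomially many bits in the mantissa and exponent therefore add at most another $\varepsilon/4$. Since $e^{\varepsilon/2}\le1+\varepsilon$, the theorem follows.
\end{proof}

\end{document}
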